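\documentclass[a4paper,USenglish]{article}
\usepackage{amsmath,amsthm,amssymb}
\renewcommand{\Pr}{\mathop{\bf Pr\/}}
\newcommand{\E}{\mathop{\mathbb{E}\/}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\err}{\operatorname{err}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\G}{\mathcal{G}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title{Nearest Neighbor Preserving Embeddings\\ Below the Johnson-Lindenstrauss Sparsity Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that nearest neighbors in $\ell_2$ can be preserved by much sparser matrices than distances can.
For subsets of $\R^d$ with doubling constant $\lambda$, we give an oblivious linear embedding into $O(\eps^{-2}\log\lambda)$ dimensions with $O(\eps^{-1}\sqrt{\log\lambda\,\log d})$ non-zeros per column.
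Neither bound depends on the number of points $n$.
Even for $\lambda=n$, this can be almost quadratically below the sparsity lower bound for Johnson-Lindenstrauss matrices.
Among oblivious embeddings of this dimension whose operator norm has the least possible order, the sparsity is optimal up to a factor $O(\sqrt{\log d})$.
\end{abstract}

\section{Introduction}

The cost of a geometric algorithm usually grows with the dimension of its input, so it often pays to reduce the dimension first.
The standard tool is the following.

\begin{lemma}[JL-Lemma~\cite{JL}]
For every $\eps\in(0,1)$ and every set of $n$ points in $\R^d$, some matrix with $O(\eps^{-2}\log n)$ rows preserves all pairwise distances within a factor $1\pm\eps$.
\end{lemma}

Nearest neighbor search asks for less than this.
Indyk and Naor~\cite{IN} proved that a Gaussian matrix with $O(\eps^{-2}\log(2/\eps)\log(1/\delta)\log\lambda)$ rows preserves the approximate nearest neighbor of a point with probability $1-\delta$, where $\lambda\le n$ is the doubling constant of the set.
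Sivertsen~\cite{Siv} reached the same dimension in expected time $O(d\log d+\eps^{-2}\log^3n)$, using the transform of Ailon and Chazelle~\cite{AC}.
He pointed out that the sparsity of his matrix still depends on $n$, and asked for sparser constructions.

Other fast transforms are known, both for finite sets~\cite{JPSSS,FHL,Chi} and for sets of small Gaussian width~\cite{ORS,SX}.
Their time bounds are at least $d\log d$, however few non-zeros the input has.
In contrast, a matrix with $t$ non-zeros per column spends only $O(t)$ operations on each non-zero of the input.
Kane and Nelson~\cite{KN} proved the JL-Lemma with $t=O(\eps^{-1}\log n)$, and Bourgain, Dirksen and Nelson~\cite{BDN} studied such matrices on general sets.
H{\o}gsgaard et al.~\cite{HKLNS} improved the sparsity to
\[
t=O\left(\frac1\eps\left(\frac{\log n}{\log(1/\eps)}+\log^{2/3}n\,\log^{1/3}d\right)\right).
\]
The first term is unavoidable.
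For $k=\Theta(\eps^{-2}\log n)\le(\eps d/\log n)^{1-o(1)}$ there are $n$ points for which every distance preserving matrix with $k$ rows has a column with $\Omega(\eps^{-1}\log n/\log(1/\eps))$ non-zeros (\cite[Theorem 2]{HKLNS}, extending~\cite{NN}).

We show that this barrier does not apply to nearest neighbors.
For constant $\delta$ we achieve
\[
k=O(\eps^{-2}\log\lambda),\qquad t=O\left(\eps^{-1}\sqrt{\log\lambda\cdot\log\min\{\lambda,d\}}\right).
\]
So $n$ can always be replaced by $\lambda$, and beyond $\lambda=d$ the sparsity grows only with the square root of $\log\lambda$.
Even for $\lambda=n$ we are below the barrier once $\log n\gg\log d\,\log^2(1/\eps)$.
We also prove a nearly matching lower bound under a condition on the operator norm.
For dense inputs, a variant has Sivertsen's running time with $\lambda d$ in place of $n$.

The saving comes from an asymmetry.
A very sparse matrix greatly stretches the vectors whose coordinates pile up in one row, but we only have to protect a single vector from stretching.
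For all other vectors we need lower bounds, and for those we may clip the large coordinates of the image.
Clipping is a familiar device for lower tails (see e.g.~\cite{KoM}), and one-sided guarantees for subspaces are used in~\cite{CEMT}.
From~\cite{HKLNS} we take the idea of treating the largest coordinates of all vectors by one union bound.
The decomposition into annuli follows~\cite{IN}.
For Gaussian matrices, the factor $\log(2/\eps)$ can be avoided by the methods of~\cite{Gor,KlM}, so our contribution is the sparsity rather than the dimension.

\section{Preliminaries}

We write $\|\cdot\|$ for the Euclidean norm and the operator norm, and $\|Z\|_{L^q}=(\E|Z|^q)^{1/q}$.
The closed ball of radius $R$ around $x$ is $B(x,R)$, and $a_I$ is the vector $a$ with the coordinates outside $I$ set to zero.
The letter $C$ denotes universal constants that may change from line to line.
We often use $\|\max_{i\le N}|Z_i|\|_{L^q}\le N^{1/q}\max_i\|Z_i\|_{L^q}$.
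The published inequalities that we need are stated in the appendix.

\begin{definition}[Nearest Neighbor Preserving Embeddings~\cite{IN,Siv}]
\label{def:nn}
Let $X\subseteq\R^d$ be finite, and for $x\in X$ let $x'$ be a nearest other point of $X$.
A random matrix $\Phi$ is nearest neighbor preserving for $X$ with parameters $(\eps,1-\delta)$ if each $x\in X$ satisfies both of the following with probability at least $1-\delta$:
\begin{enumerate}
\item Some $z\in X\setminus\{x\}$ has $\|\Phi x-\Phi z\|\le(1+\eps)\|x-x'\|$.
\item Every $y\in X$ with $\|x-y\|>(1+2\eps)\|x-x'\|$ has $\|\Phi x-\Phi y\|>(1+\eps)\|x-x'\|$.
\end{enumerate}
\end{definition}

\begin{definition}[Block matrix~\cite{KN}]
\label{def:block}
Split $k=tm$ rows into $t$ blocks of size $m$.
Independently for each column and each block, put a uniform sign in a uniformly chosen row of the block.
Call the resulting $\{0,\pm1\}$ matrix $S$, and let $A=S/\sqrt t$.
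\end{definition}

\begin{definition}[Doubling constant]
The doubling constant $\lambda_X$ is the least $\lambda$ such that every set $X\cap B(x,R)$ with $x\in X$ is covered by $\lambda$ balls of radius $R/2$ with centers in $X$.
\end{definition}

\section{Sparse Nearest Neighbor Preserving Embeddings}

Our main result is part (a) of the following theorem.

\begin{theorem}[Sparse Nearest Neighbor Preserving Embeddings]
\label{thm:main}
Let $d,\lambda\ge2$, $\eps\in(0,1)$ and $\delta\in(0,1/2)$.
There is a random matrix $\Phi$ with $d$ columns and
\[
O\left(\eps^{-2}\log(\lambda/\delta)\right)
\]
rows that is nearest neighbor preserving with parameters $(\eps,1-\delta)$ for every finite $X\subseteq\R^d$ with $\lambda_X\le\lambda$.
It can be chosen to have either one of the following properties.
\begin{enumerate}
\item[(a)] The number of non-zeros in each column is
\[
O\left(\eps^{-1}\left(\sqrt{\log\lambda\cdot\log\min\{\lambda,d\}}+\log(1/\delta)\right)\right).
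\]
\item[(b)] $\Phi x$ can be computed with $O(d\log d+\eps^{-2}\log^2(\lambda/\delta)\log(\lambda d/\delta))$ operations.
\end{enumerate}
\end{theorem}

For (a) we use $\Phi x=(Ax,\Gamma x)$, where $\Gamma$ consists of a few extra rows with small entries.
Sections~\ref{sec:smooth} and~\ref{sec:dist} show that $A$ hardly shrinks any point in a given annulus.
There can be arbitrarily many annuli, and $\Gamma$ takes care of the very distant ones (Section~\ref{sec:shrink}).

\subsection{Fixing the parameters}

We prove bounds with error $C\eps$ and rescale $\eps$ at the end, so we assume that $\eps$ is below a small universal constant.
Set
\[
p=\lceil12\ln(\lambda/\delta)\rceil,\qquad \ell=\ln(2d),\qquad u=\lceil p/\ell\rceil,
\]
\[
t=\left\lceil\frac{\sqrt{p\min\{p,\ell\}}+\ln(1/\delta)}{\eps}\right\rceil,\qquad
m=\left\lceil\frac{p}{\eps^2t}\right\rceil,\qquad k=tm.
\]
Then $t\le3p/\eps$, and
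\begin{equation}
\label{eq:par}
\frac p{\eps^2}\le k\le\frac{4p}{\eps^2},\qquad
\frac1m\le3\eps,\qquad
\frac{p}{t\sqrt u}\le\eps,\qquad
\lambda^{1/p}\le2^{1/8},\qquad
e^{-p}\le\frac\delta{100}.
\end{equation}
If $d\le k$ the identity matrix proves the theorem, so we assume $d>k$.

\subsection{Smoothness}
\label{sec:smooth}

Fix an odd, twice continuously differentiable \emph{clipping function} $T:\R\to[-3,3]$ such that $T(y)=y$ on $[-2,2]$, $0\le T'\le1$, and $T''$ is bounded.
We apply $T$ to vectors coordinatewise.
Consider the three functions
\[
\psi_1(y,y')=T(y)T(y'),\qquad\psi_2(y,y')=|y-T(y)|,\qquad\psi_3(y,y')=T(y)^2+T(y')^2.
\]
Each is even and has bounded first and second derivatives.
On $[-2,2]^2$ they equal the quadratic forms $yy'$, $0$ and $y^2+y'^2$.
For $a,b$ in the unit ball define
\[
\err_\psi(a,b)=\frac1t\sum_{r=1}^k\psi\big((Sa)_r,(Sb)_r\big)-\sum_i\psi(a_i,b_i),
\]
and let $\err(a,b)$ be the largest of the three values $|\err_\psi(a,b)|$.
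In particular,
\begin{equation}
\label{eq:err}
\left|\tfrac1t\langle T(Sa),T(Sb)\rangle-\langle a,b\rangle\right|\le\err(a,b),\qquad
\tfrac1t\|Sa-T(Sa)\|_1\le\err(a,b).
\end{equation}

We first show that adding a smooth part, meaning one with small coordinates, barely changes the error.
This lemma holds for any number of columns, any $t\ge1$, and any $m$ above a universal constant.

\begin{lemma}
\label{lm:smooth}
Let $a,b$ be in the unit ball and let $z_i=(a_i,b_i)$.
Let $I$ be a set of indices such that $\|z_i\|\le\nu$ for $i\notin I$, and put $\mu=\sum_{i\notin I}\|z_i\|^2\le2$.
Condition on the columns of $S$ in $I$, and let $e_0=\err(a_I,b_I)$.
Then for $2\le q\le k$,
\[
\|\err(a,b)-e_0\|_{L^q}\le C(1+e_0)\left(\sqrt{\frac qk}+\frac{q\nu}t+\frac\mu m\right).
\]
\end{lemma}

\begin{proof}
Insert the columns $i\notin I$ one after another, and within a column insert one block at a time.
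Suppose the new entry has sign $\sigma$ and lands in a row whose current pair of sums is $Y\in\R^2$.
The quantities
\[
\xi=\frac1t\big(\psi(Y+\sigma z_i)-\psi(Y)-\psi(z_i)\big)
\]
add up, over the $t$ blocks, to the change in $\err_\psi$ caused by column $i$.

If $\|Y\|_\infty\le1$, all three arguments lie where $\psi$ is quadratic.
Then $t\xi=\sigma\langle\nabla\psi(Y),z_i\rangle$ has mean zero, and $|t\xi|\le C\|z_i\|\|Y\|$ with $\|Y\|^2=\psi_3(Y)\le 2$.
If $\|Y\|_\infty>1$, then $\psi_3(Y)\ge1$, and the bounds on the derivatives give $|t\xi|\le C\|z_i\|$ and $|\E_\sigma t\xi|\le C\|z_i\|^2$.
So in both cases
\[
|\xi|\le\frac{C\nu}t,\qquad
\E_\sigma\xi^2\le\frac{C\|z_i\|^2\psi_3(Y)}{t^2},\qquad
|\E_\sigma\xi|\le\frac{C\|z_i\|^2\psi_3(Y)}t.
\]

Let $V_i$ be $1/t$ times the sum of $\psi_3(Y)$ over all rows, just before column $i$ is inserted.
Average over the $m$ rows of a block and sum over the blocks.
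This shows that the conditional second moments of the steps for column $i$ sum to at most $C\|z_i\|^2V_i/k$.
Likewise, their absolute conditional means sum to at most $C\|z_i\|^2V_i/m$.

Let $M$ be the largest absolute partial sum of the $\xi$, over all times and all three functions $\psi$.
Taking $\psi=\psi_3$ shows that $V_i\le2+e_0+M$.
Subtract the conditional means and apply Lemma~\ref{lm:facts}(1) to the three resulting martingales.
The finite number $x=\|M\|_{L^q}$ then satisfies
\[
x\le C\sqrt{\frac qk}\sqrt{2+e_0+x}+\frac{Cq\nu}t+\frac{C\mu}m(2+e_0+x).
\]
We have $C\sqrt{qx/k}\le x/4+C^2q/k$ and $C\mu/m\le1/4$.
Move the terms in $x$ to the left and use $q/k\le\sqrt{q/k}$.
Since $|\err(a,b)-e_0|\le M$, the claim follows.
\end{proof}

\subsection{Distortion bound}
\label{sec:dist}

A vector with few coordinates sees too little randomness to fail with probability only $e^{-p}$.
There are few such vectors, however, and we can treat them all at once.
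Call a pair $(a,b)$ \emph{$s$-sparse} if the union of the two supports has at most $s$ elements.

\begin{lemma}
\label{lm:sparse}
Let $\G$ be the event that $\err(a,b)\le C_1\eps$ for all $u$-sparse pairs in the unit ball.
For a universal constant $C_1$, we have $\Pr[\G]\ge1-\delta/5$.
\end{lemma}

\begin{proof}
If $p\le\ell$ then $u=1$, and the error is zero because each $\psi$ is even.
So let $p>\ell$.
Since $\|Sv\|_1\le t\|v\|_1$, rounding all coordinates toward zero to multiples of $d^{-3}$ changes the error by at most $Cd^{-2}\le C\eps$.
Hence it suffices to consider pairs on this grid.

Let $j_0$ be the least $j\ge0$ with $2^j\ell\ge\ln(1/\delta)$, and let $j_1=\lceil\log_2u\rceil\ge j_0$.
For $j_0\le j\le j_1$ put $q_j=2^{j+1}\ell$, so that $2\le q_j\le8p\le k$.
There are at most $e^{Cq_j}$ grid pairs that are $2^j$-sparse.
To each of them apply Lemma~\ref{lm:smooth} with $q=q_j$ and the following $I$ and $\nu=\nu_j$:
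\begin{itemize}
\item For $j=j_0$, take $I=\emptyset$ and $\nu_j=\sqrt2$.
\item For $j>j_0$, let $I$ hold the $2^{j-1}$ indices with largest $\|z_i\|$, breaking ties by index, and take $\nu_j=2^{1-j/2}$.
\end{itemize}
Let $\eta_j=\sqrt{q_j/k}+q_j\nu_j/t$.
By Markov's inequality and a union bound, with probability at least $1-10^{-q_j}$ all these pairs satisfy
\begin{equation}
\label{eq:step}
1+\err(a,b)\le\big(1+\err(a_I,b_I)\big)\big(1+C(\eta_j+\mu/m)\big).
\end{equation}
As $q_{j_0}\ge1+\ln(1/\delta)$, the failure probabilities sum to at most $\delta/5$.
Summing two geometric series gives
\[
\sum_j\eta_j\le C\left(\sqrt{\frac pk}+\frac{\sqrt{p\ell}}t+\frac{\ell+\ln(1/\delta)}t\right)\le C\eps.
\]
Now start from any $u$-sparse grid pair and apply~\eqref{eq:step} for $j=j_1,\dots,j_0$, ending at the pair $(0,0)$.
The masses $\mu$ removed along the way sum to at most $2$.
Hence $1+\err(a,b)\le\exp(C\eps+C/m)\le1+C\eps$.
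\end{proof}

\begin{lemma}
\label{lm:pair}
All unit vectors $a,b$ satisfy $\|\err(a,b)\mathbf 1_\G\|_{L^p}\le C\eps$.
\end{lemma}

\begin{proof}
Let $I$ hold the $u$ indices with largest $\|z_i\|$, so that we may take $\nu=\sqrt{2/u}$.
The event $\G$ implies $\err(a_I,b_I)\le C_1\eps$, which is an event that depends only on the columns in $I$.
On the latter event apply Lemma~\ref{lm:smooth} with $q=p$, and use~\eqref{eq:par}.
\end{proof}

To pass from single vectors to all points of a ball we use a tree of covers, as in~\cite{IN,Siv}.
From now on $X$ is finite and $\lambda_X\le\lambda$.

\begin{lemma}
\label{lm:tree}
For $x\in X$ and $R>0$ there are sets $L_1,L_2,\dots$ of unit vectors, with $|L_j|\le\lambda^j$, such that each $y\in X\cap B(x,R)$ can be written as
\[
y=x+\sum_{j\ge1}\alpha_jv_j,\qquad v_j\in L_j,\quad0\le\alpha_j\le3R2^{-j}.
\]
\end{lemma}

\begin{proof}
Let $x$ be the root, at level $0$.
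A node $z$ at level $j-1$ gets at most $\lambda$ children in $X$, whose balls of radius $R2^{-j}$ cover $X\cap B(z,R2^{1-j})$.
Let $L_j$ hold the directions of the edges into level $j$, with an arbitrary direction for an edge of length zero.
For each $y$ there is a path $x=y_0,y_1,\dots$ with $\|y-y_j\|\le R2^{-j}$, and so $\|y_j-y_{j-1}\|\le3R2^{-j}$.
\end{proof}

\begin{lemma}[Distortion bound]
\label{lm:dist}
Let $0\in X$ and $R>0$.
There is a random variable $Z_R\ge0$ with $\|Z_R\mathbf 1_\G\|_{L^p}\le C\eps$ such that
\[
\|Ay\|^2\ge\|y\|^2-Z_RR^2\qquad\text{for all }y\in X\cap B(0,R).
\]
\end{lemma}

\begin{proof}
Write $y=\sum_j\alpha_jv_j$ as in Lemma~\ref{lm:tree}.
We clip each edge separately and set $w=\sum_j\alpha_jT(Sv_j)$.
Then $\|w\|_\infty\le9R$, and
\[
\|Sy\|^2\ge\|w\|^2-2\|w\|_\infty\|Sy-w\|_1.
\]
By~\eqref{eq:err},
\[
\frac{\|w\|^2}t\ge\|y\|^2-\sum_{i,j}\alpha_i\alpha_j\err(v_i,v_j),\qquad
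\frac{\|Sy-w\|_1}t\le\sum_j\alpha_j\err(v_j,v_j).
\]
So we may take
\[
Z_R=9\sum_{i,j}2^{-i-j}\max_{a\in L_i,\,b\in L_j}\err(a,b)+54\sum_j2^{-j}\max_{a\in L_j}\err(a,a).
\]
By Lemma~\ref{lm:pair}, the two maxima, multiplied by $\mathbf 1_\G$, have $L^p$ norms at most $C\eps\lambda^{(i+j)/p}$ and $C\eps\lambda^{j/p}$.
Since $\lambda^{1/p}\le2^{1/8}$, both series sum to at most $C\eps$.
\end{proof}

For the nearest neighbor itself we need an upper bound.
This is the result of Kane and Nelson~\cite{KN}.
We recall the argument of~\cite{CJN} to cover our values of $t$ and $k$.

\begin{lemma}
\label{lm:upper}
A fixed unit vector $v$ has $\|Av\|\le1+C\eps$ with probability at least $1-\delta/5$.
\end{lemma}

\begin{proof}
Given the positions of the non-zeros, $\|Av\|^2-1$ is a quadratic form in the signs.
Its matrix $Q$ has zero diagonal and is block diagonal, with one block for each row of $A$.
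It satisfies $\|Q\|\le1/t$ and $\|Q\|_F^2=t^{-2}\sum_{i\ne j}v_i^2v_j^2N_{ij}$, where $N_{ij}\sim\mathrm{Bin}(t,1/m)$ counts the rows shared by columns $i$ and $j$.
The Chernoff bound gives $\|N_{ij}\|_{L^q}\le C(t/m+q)$.
By Lemma~\ref{lm:facts}(2), the form has $L^q$ norm at most $C(\sqrt{q/k}+q/t)$.
For $q=\ln(5/\delta)$ this is at most $C\eps$, and Markov's inequality finishes the proof.
\end{proof}

\subsection{Shrinkage bound}
\label{sec:shrink}

The matrix $\Gamma$ has $2p$ rows.
We first choose a pattern of positions, and then fill it with independent entries that are uniform in $[-\eps/p,\eps/p]$.
\begin{itemize}
\item If $p\le\ell$ we use the \emph{full pattern} of all positions.
In this case every unit vector is called \emph{spread}.
\item If $p>\ell$ we use a \emph{sparse pattern}, in which each column picks $\lceil5\ell\rceil$ rows independently and uniformly.
A unit vector is called \emph{spread} if at least $u$ of its coordinates have absolute value at least $1/(10d)$.
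\end{itemize}
Either way, a column has $O(\min\{p,\ell\})=O(t)$ non-zeros.
In a sparse pattern with at most $2d$ columns, the probability that some $u$ columns meet at most $p$ rows is at most
\[
(2d)^u\,4^p\,2^{-5\ell u}\le e^{-\ell u}\le e^{-p}.
\]
We discard this event and treat the pattern as fixed.

\begin{lemma}[Shrinkage bound]
\label{lm:shrink}
Let $v$ be a unit vector and let $K=e^{2p}/\eps$.
\begin{enumerate}
\item $\big\|\|\Gamma v\|\big\|_{L^p}\le C\eps$.
\item If $v$ is spread, then $\Pr[\|\Gamma v\|\le\tau]\le(K\tau)^p$ for all $\tau>0$.
\item If $v$ is not spread and $\G$ holds, then $\|Av\|\ge1/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lm:facts}(3), each of the $2p$ coordinates of $\Gamma v$ has $L^p$ norm at most $C\eps/\sqrt p$.
The triangle inequality in $L^{p/2}$ gives the first claim.

The coordinates of $(p/\eps)\Gamma v$ are independent.
For the full pattern their densities are at most $1$, by Lemma~\ref{lm:facts}(4).
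For the sparse pattern, at least $p$ of them contain a summand that is uniform on an interval of length at least $1/(5d)$.
Their densities are therefore at most $5d\le\frac52e^p$.
In both cases $\Pr[\|\Gamma v\|\le\tau]\le(5pe^p\tau/\eps)^p\le(K\tau)^p$.

If $v$ is not spread, then $v=a+b$, where $a$ has fewer than $u$ non-zeros and $\|b\|_1\le1/10$.
The columns of $A$ are unit vectors, so $\|Ab\|\le1/10$.
On $\G$ we have $\|Aa\|^2\ge\|T(Sa)\|^2/t\ge0.9^2-C_1\eps\ge0.8^2$.
\end{proof}

\subsection{Embedding properties}
\label{sec:emb}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
The matrix $\Phi$, obtained by stacking $A$ on $\Gamma$, has the stated size and sparsity.
Let $\eps_*\in(0,1)$ be the accuracy required in the theorem, and run the construction with $\eps$ equal to a small constant times $\eps_*$.
Translate and scale so that $x=0$ and $(1+2\eps_*)\|x'\|=1$.

By Lemmas~\ref{lm:upper} and~\ref{lm:shrink}(1), we have $\|\Phi x'\|\le(1+C\eps)\|x'\|$, except with probability $\delta/5+e^{-p}$.
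This gives the first property in Definition~\ref{def:nn}.
For the second, it suffices to show that $\|\Phi y\|\ge1-C\eps$ for all $y\in X$ with $\|y\|>1$, because $(1-C\eps)(1+2\eps_*)>1+\eps_*$.

Let $X_j=\{y\in X:2^j<\|y\|\le2^{j+1}\}$ for $j\ge0$, and let
\[
J=\lceil4\log_2(40K)\rceil\le C(p+\ln(1/\eps)).
\]
In each of three ranges we bound the probability that $\G$ holds and some point fails.

\emph{The annulus $j=0$.}
By Lemma~\ref{lm:dist} and Markov's inequality, $Z_2\le C\eps$ except with probability $e^{-p}$.
Then $\|Ay\|^2\ge1-C\eps$ on $X_0$.

\emph{The annuli $1\le j<J$.}
If $Z_{2^{j+1}}\le1/8$, then $\|Ay\|^2\ge4^j/2>1$ on $X_j$.
This fails for some $j$ with probability at most $J(C\eps)^p$, which is at most $e^{-p}$ because $\eps$ is small.

\emph{The annuli $j\ge J$.}
A point $y\in X_j$ whose direction is not spread has $\|Ay\|\ge\|y\|/2>1$, by Lemma~\ref{lm:shrink}(3).
Cover the remaining points of $X_j$ by at most $\lambda^{j+1}$ unit balls.
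From each ball that contains any of them, pick one such point $z$.
If
\[
\|\Gamma z\|>2^{j/2+1}\qquad\text{and}\qquad\max_{y\in X\cap B(z,2)}\|\Gamma(y-z)\|\le2^{j/2},
\]
then $\|\Gamma y\|>1$ for all points $y\in X$ in that unit ball.
The first condition fails with probability at most $(2K2^{-j/2})^p$, by Lemma~\ref{lm:shrink}(2).
By Lemmas~\ref{lm:tree} and~\ref{lm:shrink}(1), the maximum in the second condition has $L^p$ norm at most $\sum_i6\cdot2^{-i}\lambda^{i/p}C\eps\le1$.
So the second condition fails with probability at most $2^{-jp/2}$.
Since $\lambda^{j+1}\le2^{jp/4}$, the total for this range is at most
\[
\sum_{j\ge J}(4K2^{-j/4})^p\le2\cdot10^{-p}\le e^{-p}.
\]

Including the failure of $\G$ and of the pattern, the overall failure probability is at most $2\delta/5+5e^{-p}<\delta$.
\end{proof}

For dense inputs we make the vectors smooth before hashing them.
We use a randomized Hadamard transform as in~\cite{AC,Siv}, and duplicate coordinates as in~\cite{DKS}.

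\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Pad $d$ to a power of two.
Let $H$ be the orthogonal Walsh-Hadamard matrix and let $D$ be a diagonal matrix of independent signs.
Put $c=\lceil\eps^{-2}p^2(p+\ell)/d\rceil$, and let $Ux\in\R^{cd}$ consist of $c$ copies of $HDx/\sqrt c$.
Then $U$ is an isometry.
Lemma~\ref{lm:facts}(3), with exponent $p+\ell$, gives for every unit vector $a$
\[
\big\|\|Ua\|_\infty\big\|_{L^p}\le C\sqrt{\frac{p+\ell}{cd}}\le\frac{C\eps}p.
\]
Let $A$ be the block matrix with $cd$ columns, $t=1$ and $m=k=\lceil p/\eps^2\rceil$.
Apply Lemma~\ref{lm:smooth} with $I=\emptyset$, conditionally on $D$.
This gives $\|\err(Ua,Ub)\|_{L^p}\le C\eps$ for all unit vectors $a,b$.
So the proof of Lemma~\ref{lm:dist} applies to $AU$, with $\G$ the sure event.
By~\eqref{eq:err} with $t=1$ we also have $\|AUv\|\le1+2\err(Uv,Uv)$ for unit $v$, which replaces Lemma~\ref{lm:upper}.

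It remains to choose $\Gamma$ so that every direction is spread.
If $p\le\ell$ or $p>\sqrt d/4$, use the full pattern, at cost $O(dp)=O(d\log d+p^3)$.
Otherwise use the sparse pattern with $2d$ columns and apply it to $(v,Hv)/\sqrt2$, at cost $O(d\log d)$.
Suppose this vector were not spread for some unit $v$.
Then $v$ and $Hv$ would be within $1/5$ of vectors $a$ and $b$ in the unit ball with fewer than $u\le p$ non-zeros each.
That would give the contradiction
\[
1=\|Hv\|^2\le|\langle b,Ha\rangle|+2/5\le p/\sqrt d+2/5<1.
\]
The proof of part (a) now goes through without Lemma~\ref{lm:shrink}(3).
The number of operations is $O(d\log d+cd+p^3)$, as claimed.
\end{proof}

\section{A lower bound on the sparsity}

A $k\times d$ matrix with unit columns has $\|\Phi\|^2\ge d/k$.
We show that the factor $\eps^{-1}\sqrt{\log\lambda}$ is necessary for matrices within a constant of this minimum.
Their entries may be arbitrary and need not be independent.

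\begin{theorem}
\label{thm:lower}
For every $\Lambda\ge1$ there is $c>0$ such that the following holds.
Let $\eps\le c$, let $\lambda\ge\eps^{-4}$ be an integer, and let $d\ge\eps^{-3}\ln^2\lambda$ and $k\le\Lambda\eps^{-2}\ln\lambda$.
Let $\Phi$ be a random $k\times d$ matrix with at most $t$ non-zeros per column and $\Pr[\|\Phi\|^2\le\Lambda d/k]\ge3/4$.
If $\Phi$ is nearest neighbor preserving with parameters $(\eps,3/4)$ for every set of at most $\lambda$ points, then
\[
t\ge c\,\eps^{-1}\sqrt{\ln\lambda}.
\]
\end{theorem}

For $\delta=1/4$ and $d\ge k^2$, the matrix of Theorem~\ref{thm:main}(a) meets the norm condition with a universal $\Lambda$.
Indeed, independence of the columns gives $\E\|AA^T-(d/k)I\|_F^2\le d$, so $\|A\|^2\le3d/k$ with probability at least $3/4$, and $\|\Gamma\|_F^2\le8d/k$ always.

The idea of the proof is to cancel part of one column with many columns that overlap it.
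Vectors of this kind are used for random sparse matrices in~\cite{GMM}.
We find them by sampling, as in Maurey's empirical method.

\begin{proof}
Let $s=\lfloor\eta\ln\lambda\rfloor$, where $\eta=\eta(\Lambda)\le1$ is chosen below.
We take $c$ small in terms of $\Lambda$ and $\eta$, so that $\lambda$ is large and $s\ge(\eta/2)\ln\lambda$.
Put $\theta=600\eps$, and suppose for a contradiction that $t\le\sqrt s/(512\Lambda^2\theta)$.

\emph{The point set.}
A \emph{test vector} is
\[
v=e_{j_0}+\frac1{\sqrt s}\sum_{l=1}^s\sigma_le_{j_l},
\]
with independent uniform indices and signs.
Let $X$ consist of $0$, a uniformly random basis vector, and the points $(1+3\eps)v/\sqrt2$ for $\lambda-2$ independent test vectors, omitting those with a repeated index.
By averaging, we can fix a matrix $\Phi$ with $\|\Phi\|^2\le\Lambda d/k$ that has both properties of Definition~\ref{def:nn} at $x=0$ with probability at least $1/2$ over $X$.

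Let $a_j$ be the columns of $\Phi$.
When both properties hold, the first must be witnessed by the basis vector.
Hence $G=\{j:\|a_j\|\le1+\eps\}$ has at least $d/2$ elements.
Call a test vector \emph{bad} if its indices are distinct and $\|\Phi v\|^2\le2-8\eps$.
A bad vector violates the second property.
So the probability $\pi$ of being bad satisfies $(1-\pi)^{\lambda-2}\ge1/2$, and thus $\pi\le1/(\lambda-2)$.

\emph{Choosing the center.}
In this step and the next, $\E_i$ and $\E_j$ are uniform averages over $G$.
Let $\Sigma=\E_ja_ja_j^T$, so that $\|\Sigma\|\le2\Lambda/k$.
For $i\in G$ let $\gamma_i=k\langle a_i,\Sigma a_i\rangle\in[0,4\Lambda]$.
If at most half of the columns in $G$ have $\|a_i\|^2\le1/2$, then
\[
\E_i\gamma_i=k\tr\Sigma^2\ge(\tr\Sigma)^2\ge1/16.
\]
So in any case, at least a $1/(128\Lambda)$ fraction of $i\in G$ satisfy
\begin{equation}
\label{eq:useful}
\|a_i\|^2\le1/2\qquad\text{or}\qquad\gamma_i\ge1/32.
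\end{equation}
Let $g_i(j)=k\langle a_i,a_j\rangle$.
By Cauchy-Schwarz and the sparsity of the columns,
\[
\E_i\E_j|g_i(j)|\le k\sum_{r=1}^k\big(\E_j|\Phi_{rj}|\big)^2\le k\sum_{r=1}^k\Sigma_{rr}\Pr_{j\in G}[\Phi_{rj}\ne0]\le2\Lambda t.
\]
By Markov's inequality, at least $d/(512\Lambda)$ indices $i\in G$ satisfy both~\eqref{eq:useful} and $\E_j|g_i(j)|\le512\Lambda^2t$.
Fix such an $i$, condition on $j_0=i$, and write $g=g_i$.

\emph{Tilting the other indices.}
Let $\alpha=\theta/\sqrt s$, so that $\alpha\E_j|g|\le1$.
Then
\[
f(j,\sigma)=1-\alpha\E_j|g|+2\alpha\max\{-\sigma g(j),0\}
\]
is a probability density with respect to the uniform measure on $G\times\{\pm1\}$.
Since $\E_jg^2=k\gamma_i$, its second moment is at most $2+4\alpha^2k\gamma_i\le B$, where $B=C\Lambda^2/\eta$.
Under $f$, the mean of $\sigma a_j$ is $-\alpha k\Sigma a_i$, and we have $\|k\Sigma a_i\|^2\le2\Lambda\gamma_i$.
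If the pairs $(j_l,\sigma_l)$ are drawn independently from $f$, it follows that
\[
\E\|\Phi v\|^2\le\|a_i\|^2+(1+\eps)^2-2\theta\gamma_i+2\Lambda\theta^2\gamma_i\le2-12\eps.
\]
The last step uses $2\Lambda\theta\le1$ and~\eqref{eq:useful}.
By Markov's inequality, $\|\Phi v\|^2\le2-8\eps$ with probability at least $2\eps$.

The squared probabilities of the possible values of $j_l$ sum to at most $2B/d$.
So an index repeats with probability at most $s^2B/d+s\sqrt{2B/d}\le\eps$.
Thus $v$ is bad with probability at least $\eps$ under the tilted law.

\emph{Removing the tilt.}
Relative to the original law of the $s$ pairs, the tilted law has a density with second moment at most $(2B)^s$.
By Cauchy-Schwarz, and then averaging over $j_0$,
\[
\pi\ge\frac{\eps^2(2B)^{-s}}{512\Lambda}.
\]
Choose $\eta$ so that $\eta\ln(2B)\le1/4$.
As $\eps^2\ge\lambda^{-1/2}$, we get $\pi\ge\lambda^{-3/4}/(512\Lambda)$.
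For large $\lambda$ this exceeds $1/(\lambda-2)$, a contradiction.
\end{proof}

\section{Conclusion and future work}

With constant failure probability, nearest neighbors can be preserved in $k=O(\eps^{-2}\log\lambda)$ dimensions by a matrix with $O(\sqrt{k\log d})$ non-zeros per column, whatever the number of points.
Preserving all distances can require a column with $\Omega(\eps k/\log(1/\eps))$ non-zeros.

Two questions remain open.
One is whether the factor $\sqrt{\log d}$ between Theorems~\ref{thm:main} and~\ref{thm:lower} is needed.
The other is whether the lower bound holds without the condition on the operator norm.

\begin{thebibliography}{99}
\bibitem{AC} N. Ailon and B. Chazelle. The fast Johnson-Lindenstrauss transform and approximate nearest neighbors. \emph{SIAM J. Comput.} 39, 2009.
\bibitem{Ball} K. Ball. Cube slicing in $\R^n$. \emph{Proc. Amer. Math. Soc.} 97, 1986.
\bibitem{BDN} J. Bourgain, S. Dirksen and J. Nelson. Toward a unified theory of sparse dimensionality reduction in Euclidean space. \emph{Geom. Funct. Anal.} 25, 2015.
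\bibitem{CEMT} C. Cama\~no, E. Epperly, R. Meyer and J. Tropp. Faster linear algebra algorithms with structured random matrices. Preprint, 2025.
\bibitem{Chi} R. Chiclana. Randomly permuted orthogonal products and fast dimension reduction. arXiv:2608.18557.
\bibitem{CJN} M. Cohen, T. S. Jayram and J. Nelson. Simple analyses of the sparse Johnson-Lindenstrauss transform. \emph{SOSA}, 2018.
\bibitem{DKS} A. Dasgupta, R. Kumar and T. Sarl\'os. A sparse Johnson-Lindenstrauss transform. \emph{STOC}, 2010.
\bibitem{FHL} O. N. Fandina, M. M. H{\o}gsgaard and K. G. Larsen. The fast Johnson-Lindenstrauss transform is even faster. \emph{ICML}, 2023.
\bibitem{Gor} Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\R^n$. \emph{Geometric Aspects of Functional Analysis}, 1988.
\bibitem{GMM} V. Guruswami, P. Manohar and J. Mosheiff. $\ell_p$-spread and restricted isometry properties of random sparse biregular matrices. \emph{CCC}, 2022.
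\bibitem{HKLNS} M. M. H{\o}gsgaard, L. Kamma, K. G. Larsen, J. Nelson and C. Schwiegelshohn. Sparse dimensionality reduction revisited. \emph{ICML}, 2024. arXiv:2302.06165.
\bibitem{IN} P. Indyk and A. Naor. Nearest-neighbor-preserving embeddings. \emph{ACM Trans. Algorithms} 3, 2007.
\bibitem{JPSSS} V. Jain, N. Pillai, A. Sah, M. Sawhney and A. Smith. Fast and memory-optimal dimension reduction using Kac's walk. arXiv:2003.10069.
\bibitem{JL} W. Johnson and J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. \emph{Contemp. Math.} 26, 1984.
\bibitem{KN} D. Kane and J. Nelson. Sparser Johnson-Lindenstrauss transforms. \emph{J. ACM} 61, 2014.
\bibitem{KlM} B. Klartag and S. Mendelson. Empirical processes and random projections. \emph{J. Funct. Anal.} 225, 2005.
\bibitem{KoM} V. Koltchinskii and S. Mendelson. Bounding the smallest singular value of a random matrix without concentration. \emph{Int. Math. Res. Not.}, 2015.
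\bibitem{NN} J. Nelson and H. L. Nguyen. Sparsity lower bounds for dimensionality reducing maps. \emph{STOC}, 2013.
\bibitem{ORS} S. Oymak, B. Recht and M. Soltanolkotabi. Isometric sketching of any set via the restricted isometry property. arXiv:1506.03521.
\bibitem{Pin} I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.} 22, 1994.
\bibitem{RV} M. Rudelson and R. Vershynin. Hanson-Wright inequality and sub-gaussian concentration. \emph{Electron. Commun. Probab.} 18, 2013.
\bibitem{Siv} J. Sivertsen. Fast nearest neighbor preserving embeddings. arXiv:1707.06867.
\bibitem{SX} M. Sun and Z. Xu. Hadamard transforms for dimension reduction. arXiv:2610.25762.
\end{thebibliography}

\section{Appendix: Standard inequalities}

\begin{lemma}
\label{lm:facts}
Let $q\ge2$ and let $v$ be a unit vector.
\begin{enumerate}
\item (Burkholder-Rosenthal inequality, in the form of~\cite[Theorem 4.1]{Pin}.)
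A real martingale difference sequence $(\xi_j)$ with filtration $(\mathcal F_j)$ satisfies
\[
\Big\|\max_N\Big|\sum_{j\le N}\xi_j\Big|\Big\|_{L^q}\le
C\sqrt q\,\Big\|\Big(\sum_j\E[\xi_j^2\mid\mathcal F_{j-1}]\Big)^{1/2}\Big\|_{L^q}
+Cq\,\big\|\max_j|\xi_j|\big\|_{L^q}.
\]
\item (Hanson-Wright inequality, see~\cite{RV}.)
If $\sigma$ is a vector of independent uniform signs and $Q$ has zero diagonal, then $\|\sigma^TQ\sigma\|_{L^q}\le C(\sqrt q\|Q\|_F+q\|Q\|)$.
\item (Khintchine's inequality.)
If the $\zeta_i\in[-1,1]$ are independent and symmetric, then $\|\sum_iv_i\zeta_i\|_{L^q}\le C\sqrt q$.
\item (Cube slicing~\cite{Ball}.)
If the $\zeta_i$ are independent and uniform in $[-1,1]$, then the density of $\sum_iv_i\zeta_i$ is at most $1/\sqrt2$.
\end{enumerate}
\end{lemma}

\end{document}
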